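# Optimal Evidence in Multi-Armed Randomized Experiments by Betting on the Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how quickly a multi-armed randomized experiment can reject a null hypothesis, optimizing over all covariate- and response-adaptive designs and all valid tests. Our main case is Neyman's null that no treatment has a positive average effect on the enrolled units, with validity resting on the randomization alone. As $\alpha\to0$, the optimal expected rejection time is asymptotic to $\log(1/\alpha)/I^\star$. Here $I^\star$ is the least conditional mutual information between assignment and potential outcomes that reconciles the data with the null, maximized over propensity scores. One procedure attains this bound for every distribution of covariates and bounded outcomes. The same holds for quantiles of individual effects. For small effects, the rate recovers the Aronow–Green–Lee variance bound. We also solve the i.i.d. version of the problem for every weakly closed null on a compact space. There the optimum can beat an oracle that knows the best arm by an unbounded factor.

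## 1 Introduction

Imagine a trial in which patients arrive one at a time, have their covariates recorded, and are randomized to a control or to one of several treatments. The sponsor wants to show that some treatment works. It may adapt the assignment probabilities and stop at any time. How many patients are needed under the best design and the best test?

Sandoval, Waudby-Smith and Jordan [1] answer this within a particular family of procedures. Their patients are i.i.d., covariates are unused, the control probability is fixed, and the bets are placed on Horvitz–Thompson estimates. They match an oracle that knows the best arm.

We remove all four restrictions, of which the first matters most. Patients are seldom a random sample, and since Neyman [2] the randomization itself has been used to justify conclusions about the patients enrolled. Among tests that are valid in this sense, we show that the optimal expected sample size is asymptotic to $\log(1/\alpha)/I^\star$, where

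$$
I^\star=\sup_{\pi}\ \inf_{R}\ I_R\big(A;\,(Y(a))_{a}\mid X\big).
$$

The supremum is over propensity scores $\pi$. The infimum is over all ways $R$ of filling in the missing potential outcomes so that the null becomes true. Thus the evidence gained per patient equals the amount of hidden confounding that a skeptic would need in order to explain the data away.

The paper is organized as follows.

1. Section 2 gives the protocol, two notions of validity, and the corresponding rates.
2. Section 3 constructs a statistic that bets on the assignments, bounds the growth of every competitor, and shows how to learn the design.
3. Section 4 gives lower and upper bounds on the expected rejection time.
4. Section 5 isolates the main tools: a duality formula and a change of measure that imputes counterfactuals.
5. Section 6 shows that the bounds coincide for treatment effects and computes them.

**Notation.** We write $\mu f=\int f\,d\mu$ and $L=\log(1/\alpha)$, with $\inf\varnothing=\infty$ and $1/0=\infty$. Under $\mathbb P_Q$ and $\mathbb E_Q$ the units are i.i.d. with law $Q$. The standard facts that we use are stated in Appendix B.

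## 2 Preliminaries

### 2.1 The data collection protocol

Let $\mathcal X$ and $\mathcal Y$ be compact metric spaces, and let $\mathcal A$ be a set of $K\ge2$ arms. A *unit* $z=(x,(y(a))_{a\in\mathcal A})$ consists of a covariate and $K$ potential outcomes. Let $\mathcal M$ be the set of laws of a unit. It is compact in the weak topology.

> **Algorithm 1 (Data collection).** For $n=1,2,\dots$:
> 1. A unit $Z_n$ arrives and its covariate $X_n$ is revealed.
> 2. Using $X_n$ and the past, the statistician picks a distribution $\pi_n$ on $\mathcal A$.
> 3. The statistician draws $A_n\sim\pi_n$ with fresh randomness and observes $O_n=(X_n,A_n,Y_n(A_n))$.

A *design* is any rule for Step 2. Blocked and deterministic designs are included, with $\pi_n$ the conditional assignment probabilities. A *propensity score* is a Borel kernel $\pi(a\mid x)$, and the *stationary design* $\pi$ uses $\pi_n=\pi(\cdot\mid X_n)$. We write $Q^\pi$ for the resulting law of an observation when the unit has law $Q$.

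We assume nothing about $Q$. For nulls that do not involve the covariates, compactness of $\mathcal X$ is no restriction either, since every standard Borel space is Borel isomorphic to a compact metric space.

### 2.2 Sample and population validity

A *null* is a nonempty closed set $\mathcal P\subseteq\mathcal M$. It need not be convex, and it may constrain the joint law of outcomes that are never seen together. Let $\widehat P_n=n^{-1}\sum_{i\le n}\delta_{Z_i}$ be the unobserved empirical law of the enrolled units.

**Definition 2.1 (Validity).** A rejection time $\tau\ge1$ is *sample-valid* at level $\alpha$ if, for every deterministic sequence of units,

$$\mathbb P(\tau<\infty\text{ and }\widehat P_\tau\in\mathcal P)\le\alpha .$$

It is *population-valid* if $\mathbb P_P(\tau<\infty)\le\alpha$ for all $P\in\mathcal P$.

A nonnegative adapted process $W$ is sample-valid if $\mathbb P(\exists n: W_n\ge1/\alpha,\ \widehat P_n\in\mathcal P)\le\alpha$ for all $\alpha$ and all deterministic sequences. It is population-valid if $\mathbb P_P(\exists n:W_n\ge1/\alpha)\le\alpha$ for all $\alpha$ and all $P\in\mathcal P$.

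Every $e$-process in the sense of [1] is population-valid. For both notions, we measure power under i.i.d. units with an arbitrary law $Q$.

Let $D$ be the set of units whose $K$ outcomes are equal. *Fisher's sharp null* consists of the laws carried by $D$. As is usual with large deviations, one of our bounds involves an interior of the null.

**Definition 2.2 (Core).** A law $P$ belongs to the *core* $\mathcal P^\circ$ if there are a Borel set $Z_0\supseteq D$ with $P(Z_0)=1$ and bounded Borel functions $\gamma_1,\dots,\gamma_k$ with the following property: every law $P'$ carried by $Z_0$ with $\max_l|P'\gamma_l-P\gamma_l|<1$ lies in $\mathcal P$.

The core contains the weak interior of $\mathcal P$. The sharp null is its own core.

### 2.3 Two information rates

A *completion* of $Q^\pi$ is a law $R$ of a pair $(Z,A)$ under which $(X,A,Y(A))\sim Q^\pi$. Under $R$, the assignment may depend on the potential outcomes.

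**Definition 2.3 (Rates).** The *sample rate* and the *population rate* are

$$
I_\pi(Q,P)=\inf\{I_R(A;Z\mid X): R\text{ completes }Q^\pi,\ Z\sim P\},
\qquad
J_\pi(Q,P)=\mathrm{KL}(Q^\pi\Vert P^\pi),
$$

where $I_R$ denotes conditional mutual information. For $G\in\{I,J\}$, put

$$G_\pi(Q,\mathcal P)=\inf_{P\in\mathcal P}G_\pi(Q,P),\qquad G^\star(Q,\mathcal P)=\sup_\pi G_\pi(Q,\mathcal P).$$

Under the sharp null there is only one completion. Hence $I_\pi=I(A;Y(A)\mid X)$, and $I^\star$ is the capacity of the channel from arm to outcome, given $X$. Weaker nulls let the skeptic choose the missing outcomes.

**Remark 2.4 (On related work on sample validity).** Finite-sample design-based inference is available for binary outcomes [3], for quantiles of individual effects [4], and, uniformly in time, for average effects [5]. Aronow, Green and Lee [6] found the sharp variance bound for the difference in means by coupling the two arms monotonically.

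The idea of betting on the assignments is due to Duan, Ramdas and Wasserman [7] and Grünwald, Henzi and Lardy [8]. The latter obtain the rate $I(A;Y\mid X)$ for conditional independence under a given assignment law. For fixed $\pi$ and $P$, our $I_\pi(Q,P)$ is a Sanov-type rate for non-identically distributed variables (cf. [9]). Its interpretation echoes sensitivity analysis [10]. We know of no earlier determination of the optimal rate for Neyman's null with general bounded outcomes, even under a fixed design.

**Remark 2.5 (On related work on population validity).** The rate $J^\star$ has the max–min form of Chernoff [11] and of Garivier and Kaufmann [12]. Kato and Ariu [13] study a contextual version in parametric models. Without covariates, nonparametric optimal rates are studied by Ram and Ramdas [14], who treat weakly compact nulls, and by Degenne and Serré [15]. Bets on regression-adjusted estimates appear in [16]. Our population results add arbitrary covariates and nulls on the joint law. They also replace optimality within a class of bets, as in [1, 17], by optimality among all tests.

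## 3 Log-Optimality over All Designs

### 3.1 Betting on the assignments

For a continuous function $u$ on $\mathcal X\times\mathcal A\times\mathcal Y$, define

$$
\Lambda_u(z)=\log\sum_{a}e^{u(x,a,y(a))},\qquad
B_u(P)=\begin{cases}P\Lambda_u&\text{in the sample case},\\ \log Pe^{\Lambda_u}&\text{in the population case}.\end{cases}
$$

From now on, $G$ stands for $I$ in the sample case and for $J$ in the population case. Fix a uniformly dense sequence $(u_j)$ of continuous functions and positive weights $(w_j)$ summing to one. Writing $B_j=B_{u_j}$, set

$$
W_n(P)=\frac{\sum_j w_j\exp\{\sum_{i\le n}u_j(O_i)-nB_j(P)\}}{\prod_{i\le n}\pi_i(A_i)},
\qquad W_n=\inf_{P\in\mathcal P}W_n(P).\tag{1}
$$

The numerator is jointly lower semicontinuous in the data and $P$, so $W_n$ is measurable. The numerator does not involve the design.

**Proposition 3.1 (Validity).** Under any design, $W$ is sample-valid in the sample case and population-valid in the population case.

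*Proof.* Fix the units. The numbers $\exp\{u_j(x_i,a,y_i(a))-\Lambda_{u_j}(z_i)\}$ sum to one over $a$. Therefore

$$\exp\{u_j(O_i)-\Lambda_{u_j}(z_i)\}/\pi_i(A_i)$$

has conditional mean at most one. In the sample case $nB_j(\widehat P_n)=\sum_{i\le n}\Lambda_{u_j}(z_i)$, so $W_n(\widehat P_n)$ is a nonnegative supermartingale started at one. It dominates $W_n$ whenever $\widehat P_n\in\mathcal P$.

In the population case, $e^{u_j(O_i)}/\pi_i(A_i)$ has conditional mean at most $e^{B_j(P)}$ under $\mathbb P_P$. So $W_n(P)$ is a supermartingale. Ville's inequality finishes both cases. ∎

In particular, in the sample case $\{P:W_n(P)<1/\alpha\}$ is a confidence sequence for the empirical joint law of the covariates and all potential outcomes. This one confidence sequence is powerful against all nulls at once.

**Theorem 3.2 (Growth under a given design).** Under the stationary design $\pi$, $\mathbb P_Q$-almost surely and simultaneously for all nulls $\mathcal P$,

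$$\liminf_{n\to\infty} n^{-1}\log W_n\ge G_\pi(Q,\mathcal P).$$

**Theorem 3.3 (Upper bounds on growth).** Consider any design and any process $W'$. Both may depend on $Q$.

(i) If $W'$ is sample-valid, then $\mathbb P_Q$-almost surely

$$\limsup_{n\to\infty} n^{-1}\log W'_n\le I^\star(Q,\mathcal P^\circ).$$

This remains true if the entire covariate sequence is revealed in advance. Under the stationary design $\pi$, the bound improves to $I_\pi(Q,\mathcal P^\circ)$.

(ii) If $W'$ is population-valid, then $\limsup_n n^{-1}\log W'_n\le J^\star(Q,\mathcal P)$, $\mathbb P_Q$-almost surely.

The proofs are in Appendices A.2 and A.5. Because part (i) allows advance knowledge of the covariates, it also covers stratification, matching and rerandomization.

### 3.2 Learning the design

A *candidate* $c=(\pi,S)$ consists of a propensity score and a finite nonempty set $S\subset\mathbb N$. Its value is

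$$
v_c=\min_{P\in\mathcal P}\max_{j\in S}\{Q^\pi(u_j-\log\pi)-B_j(P)\}.\tag{2}
$$

Let $\pi$ range over a countable family of strictly positive continuous propensity scores that is uniformly dense among the continuous ones. Number the resulting candidates $c=1,2,\dots$. Let $b_c$ be the largest of $c$, $|S|$, and the numbers

$$K\|u_j-\log\pi\|_\infty,\qquad \|u_j\|_\infty+\log K,\qquad \log(1/w_j)\qquad(j\in S).$$

Put $\mathcal C_m=\{c:b_c\le m^{1/4}\}$. Given $m$ observations from rounds with uniform allocation, define $\hat v_c$ by replacing $Q^\pi(u_j-\log\pi)$ in (2) with the average of

$$K\pi(A\mid X)\,[u_j(O)-\log\pi(A\mid X)].$$

> **Algorithm 2 (Design selection).** Choose one of three options. To *use* a candidate is to assign arms by its propensity score. If no candidate qualifies, allocate uniformly.
>
> **(a) Sample growth,** with parameter $\varepsilon\in(0,1)$. Allocate uniformly in rounds $1,4,9,\dots$. After round $m^2$, compute $\hat v$ from these $m$ rounds. Find the largest $\vartheta\in\{(1-\varepsilon)^k/\varepsilon:k\ge0\}$ for which some $c\in\mathcal C_m$ has $\hat v_c-m^{-1/8}>\vartheta$. Use the first such $c$ for the next $2m$ rounds. Report $W_n$.
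>
> **(b) Population growth.** Follow the same schedule, but use a maximizer of $\hat v_c$ over $\mathcal C_m$. Compute (1) separately on each block of $2m$ rounds, including the current incomplete block. Report the product $\widetilde W_n$.
>
> **(c) Testing at level $\alpha$.** Put $t_1=\lceil\sqrt L\rceil+1$ and $t_{k+1}=t_k^3$. Allocate uniformly up to round $t_1$ and in each interval $(t_k,2t_k]$. From the observations in that interval, find a maximizer of $\hat v_c$ over $\mathcal C_{t_k}$, and use it in $(2t_k,t_{k+1}]$. Reject at $\tau_\alpha=\inf\{n:W_n\ge1/\alpha\}$.

**Theorem 3.4 (Growth with a learned design).** The process $\widetilde W$ is population-valid. For every $Q$ at which the relevant rate is positive, $\mathbb P_Q$-almost surely,

$$
\liminf_n n^{-1}\log W_n\ge\min\{(1-\varepsilon)I^\star(Q,\mathcal P),\,1/\varepsilon\}\quad\text{under option (a)},
$$

$$
\lim_n n^{-1}\log \widetilde W_n=J^\star(Q,\mathcal P)\quad\text{under option (b)}.
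$$

The proof is in Appendix A.6. The slack $\varepsilon$ makes the design settle on one candidate. We need this because a null about all enrolled units need not hold within each block, so evidence from separate blocks cannot be multiplied. When $\alpha$ is known the slack disappears, as we now show.

## 4 The Optimal Expected Time to Rejection

**Proposition 4.1 (Lower bounds).** Let the design and the level-$\alpha$ test $\tau'_\alpha$ depend arbitrarily on $\alpha$ and $Q$.

(i) If $\tau'_\alpha$ is population-valid, then $\mathbb E_Q\tau'_\alpha\ge L/J^\star(Q,\mathcal P)$.

(ii) If each $\tau'_\alpha$ is sample-valid and $\mathcal P$ contains the sharp null, then

$$\liminf_{\alpha\to0}\frac{\mathbb E_Q\tau'_\alpha}{L}\ge\frac1{I^\star(Q,\mathcal P^\circ)},$$

even if all covariates are revealed in advance.

**Theorem 4.2 (Upper bound).** In both the sample and the population case, the test of Algorithm 2(c) is valid at level $\alpha$. For every $Q$ it satisfies

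$$\limsup_{\alpha\to0}\frac{\mathbb E_Q\tau_\alpha}{L}\le\frac1{G^\star(Q,\mathcal P)}.$$

The proofs are in Appendices A.7 and A.8. The population bounds match for every null. The sample bounds match whenever passing to the core leaves the rate unchanged. Section 6 verifies this for treatment effects, at every $Q$.

## 5 Proof Ingredients

The first lemma explains why the bets in (1) suffice.

**Lemma 5.1 (Duality).** For all $Q$, $P$ and Borel $\pi$,

$$G_\pi(Q,P)=\sup_{u\text{ continuous}}\{Q^\pi(u-\log\pi)-B_u(P)\}.$$

Consequently $G_\pi(Q,\mathcal P)=\sup_Sv_{(\pi,S)}$ and $G^\star(Q,\mathcal P)=\sup_cv_c$.

Jensen's inequality now gives $J_\pi\le I_\pi$. So the rate for a claim about the enrolled units is at least the rate for the same claim about an i.i.d. population.

The main difficulty in the sample converse is that the right imputation depends on the allocation, which an adaptive design settles only as the data arrive. The next lemma shows that finitely many imputations serve all allocations.

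**Lemma 5.2 (Covering all allocations).** Suppose that for each propensity score $\pi$ we are given an integrable function $\Phi^\pi(x,a)$ with values in a Euclidean space, and an open set $\mathcal V^\pi$ containing $\mathbb E_Q\sum_a\pi(a\mid X)\Phi^\pi(X,a)$.

Then there are $\pi^1,\dots,\pi^M$, a number $\zeta>0$, and an almost surely finite time $N$ depending only on the covariates, with the following property. For all $n\ge N$ and all $a_1,\dots,a_n$, there is an $s\le M$ such that $\mathcal V^{\pi^s}$ contains the ball of radius $\zeta$ about $n^{-1}\sum_{i\le n}\Phi^{\pi^s}(X_i,a_i)$.

**Lemma 5.3 (Change of measure by imputation).** Let $g>I^\star(Q,\mathcal P^\circ)$. There are laws $T^1,\dots,T^M\in\mathcal M$ and numbers $\delta_m\to0$, depending only on $Q$, $\mathcal P$ and $g$, with the following property. For every design, even one that sees all covariates in advance, there are events $E_{n,s}$ on an extended probability space such that:

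(a) with $\mathbb P_Q$-probability at least $1-\delta_m$, for every $n\ge m$ some $E_{n,s}$ occurs;

(b) every event $F$ determined by the statistician's information at time $n$ satisfies

$$\mathbb P_Q(F\cap E_{n,s})\le e^{ng}\,\mathbb P_{T^s}(F\cap\{\widehat P_n\in\mathcal P\}).$$

For the stationary design $\pi$, it is enough that $g>I_\pi(Q,\mathcal P^\circ)$.

The laws $T^s$ need not belong to the null. Sample validity applies to them after conditioning on the units. The three lemmas are proved in Appendices A.1, A.3 and A.4.

## 6 Testing for Treatment Effects

Let $\mathcal Y=[0,1]$ and $\mathcal A=\{0,\dots,K-1\}$, with arm $0$ the control. Let $\varphi:[-1,1]\to\mathbb R$ be nondecreasing and left-continuous, with $\varphi(0)\le0$. Consider

$$\mathcal P_\varphi=\{P:\mathbb E_P\,\varphi(Y(a)-Y(0))\le0\text{ for all }a\ge1\}.$$

This null is closed and convex, and it contains the sharp null. For $\delta\ge0$, the choice $\varphi(t)=t-\delta$ gives the average-effect null of [1]. The choice $\varphi(t)=\mathbf 1\{t>\delta\}-q$, with $q\ge0$, says that no treatment improves more than a fraction $q$ of the units by more than $\delta$.

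For $\lambda\in[0,\infty)^{K-1}$, write $\varphi_\lambda(z)=\sum_{a\ge1}\lambda_a\varphi(y(a)-y(0))$. Call a Borel function $f\ge0$ *feasible* if there is a $\lambda$ such that, for all $z$,

$$
\sum_a f(x,a,y(a))\le\begin{cases}e^{\varphi_\lambda(z)}&\text{in the sample case},\\ 1+\varphi_\lambda(z)&\text{in the population case}.\end{cases}\tag{3}
$$

Let $\mathrm{GM}_a(x)=\exp\mathbb E_Q[\log f(X,a,Y(a))\mid X=x]$ be its conditional geometric mean on arm $a$.

**Theorem 6.1 (The optimal experiment).** For every $Q$ and $\pi$, we have $I_\pi(Q,\mathcal P_\varphi^\circ)=I_\pi(Q,\mathcal P_\varphi)$. Hence, for either notion of validity and every $Q$, Algorithm 2(c) satisfies

$$\lim_{\alpha\to0}\frac{\mathbb E_Q\tau_\alpha}{\log(1/\alpha)}=\frac1{G^\star(Q,\mathcal P_\varphi)},$$

and no design and valid test achieve a smaller limit inferior. Moreover,

$$
G_\pi(Q,\mathcal P_\varphi)=\sup_{f\text{ feasible}}Q^\pi\log(f/\pi),\qquad
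G^\star(Q,\mathcal P_\varphi)=\sup_{f\text{ feasible}}\mathbb E_Q\log\sum_a\mathrm{GM}_a(X).
$$

For a given $f$, the best propensity score is $\pi(a\mid x)\propto\mathrm{GM}_a(x)$.

The proof is in Appendix A.9. The two problems differ only in the use of $e^t$ or $1+t$ in (3).

For average effects in the population case, the right side of (3) is a sum of affine functions of the separate outcomes. Every continuous feasible $f$ is then dominated by a feasible one that is affine in $y$, which is a regression-adjusted inverse-propensity bet. In the sample case the exponential links the arms, and nonlinear bets can do better.

**Proposition 6.2 (Small effects).** Take $K=2$, $\varphi(t)=t$, no covariates, and treatment probability $p\in(0,1)$. Let $\psi>0$ be the average effect, $\sigma_a^2$ the variance of $Y(a)$, and $d$ the quadratic Wasserstein distance between the laws of $Y(1)$ and $Y(0)$. Put

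$$V=\frac{\sigma_1^2}{p}+\frac{\sigma_0^2}{1-p}-d^2 .$$

Then, as $\psi\to0$,

$$I_p(Q,\mathcal P_\varphi)=\frac{\psi^2}{2V}+O(\psi^3),$$

uniformly over $Q$ with $V$ bounded away from zero.

The proof is in Appendix A.10. Up to a term $\psi^2$, the quantity $V$ is the variance bound of [6]. At the level of rates, that bound is therefore attained by an exactly valid sequential test, and no sample-valid test improves on it.

**Example 6.3 (The two rates can be far apart).** Let $Y(0)=1/2$ and $Y(1)\sim\mathrm{Bernoulli}(1/2+\psi)$. Comparing with $\mathrm{Bernoulli}(1/2)$ gives $J^\star\le4\psi^2$. Proposition 6.2 gives $I_p\sim2p\psi^2/(1-p)$ for each $p$. Hence $I^\star/J^\star\to\infty$ as $\psi\to0$.

**Example 6.4 (Beating the oracle arm).** Take $\varphi(t)=t$, $X\sim\mathrm{Bernoulli}(1/2)$, and

$$Y(0)=\tfrac12-\psi,\qquad Y(1)=X,\qquad Y(2)=1-X,\qquad 0<\psi\le\tfrac14 .$$

Suppose a population-valid test ignores $X$, or uses only one of the two treatments. Apply Proposition 4.1(i) to the reduced problem, changing the relevant Bernoulli means from $1/2$ to $1/2-\psi$. The divergence is $-\frac12\log(1-4\psi^2)\le3\psi^2$, so the test needs at least $L/(3\psi^2)$ units on average.

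Now let $f$ equal $(1+\psi/3)/3$ when $y$ is the value displayed above for $(x,a)$, and zero otherwise. Take $\lambda_1=\lambda_2=1/6$. The population constraint (3) is an equality when all three outcomes take their displayed values. Changing an outcome lowers the left side by at least $1/3$ and the right side by at most $1/3$. So $f$ is feasible, and $J^\star\ge\log(1+\psi/3)\ge\psi/4$.

Algorithm 2(c) thus needs at most $(4+o(1))L/\psi$ units on average. Its advantage over any oracle confined to one treatment is unbounded as $\psi\to0$.

## 7 Conclusions

We have identified the optimal rate of evidence about treatment effects when both the design and the test are free. Under randomization alone, it is the least confounding that would explain the data, maximized over propensity scores. Under i.i.d. sampling, the same construction attains Chernoff's rate with arbitrary covariates.

The validity guarantees hold in finite samples, while the optimality statements are first-order asymptotic. We make no claim that (1) can be computed efficiently in general. We also leave open whether the slack $\varepsilon$ in Theorem 3.4 can be removed for designs that do not know $\alpha$.

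## References

1. R. J. Sandoval, I. Waudby-Smith and M. I. Jordan. Multi-armed sequential hypothesis testing by betting. arXiv:2603.17925, 2026.
2. J. Neyman. On the application of probability theory to agricultural experiments (1923). Translated in *Statist. Sci.* 5, 1990.
3. J. Rigdon and M. G. Hudgens. Randomization inference for treatment effects on a binary outcome. *Stat. Med.* 34, 2015.
4. D. Caughey, A. Dafoe, X. Li and L. Miratrix. Randomisation inference beyond the sharp null. *J. R. Stat. Soc. B* 85, 2023.
5. S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* 49, 2021.
6. P. M. Aronow, D. P. Green and D. K. K. Lee. Sharp bounds on the variance in randomized experiments. *Ann. Statist.* 42, 2014.
7. B. Duan, A. Ramdas and L. Wasserman. Interactive rank testing by betting. *CLeaR*, 2022.
8. P. Grünwald, A. Henzi and T. Lardy. Anytime-valid tests of conditional independence under model-X. *J. Amer. Statist. Assoc.* 119, 2024.
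9. D. A. Dawson and J. Gärtner. Large deviations from the McKean–Vlasov limit for weakly interacting diffusions. *Stochastics* 20, 1987.
10. P. R. Rosenbaum. *Observational Studies*. Springer, 2002.
11. H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.* 30, 1959.
12. A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
13. M. Kato and K. Ariu. The role of contextual information in best arm identification. arXiv preprint, 2021.
14. A. Ram and A. Ramdas. Power one sequential tests exist for weakly compact $\mathscr P$ against $\mathscr P^c$. arXiv:2604.03218, 2026.
15. R. Degenne and G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.
16. T. Cook, A. Mishler and A. Ramdas. Semiparametric efficient inference in adaptive experiments. *CLeaR*, 2024.
17. R. J. Sandoval, D. Arbour, A. Feller and M. I. Jordan. Always-on experimentation. arXiv:2609.38695, 2026.
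18. M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 1958.
19. P. Dupuis and R. S. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.
20. C. Villani. *Topics in Optimal Transportation*. AMS, 2003.

## A Proofs of the Main Results

### A.1 Proof of Lemma 5.1

Let $h$ denote Shannon entropy, and put $H=-Q^\pi\log\pi=\mathbb E_Qh(\pi(\cdot\mid X))$.

*Sample case.* A law of $(Z,A)$ with $Z\sim P$ is given by a kernel $r(a\mid z)$. If it completes $Q^\pi$, its conditional mutual information is $H-Ph(r)$. Define

$$\mathcal L(r,u)=H-Ph(r)+Q^\pi u-\mathbb E_P\sum_ar(a\mid Z)\,u(X,a,Y(a)).$$

The supremum over $u$ equals $H-Ph(r)$ if $r$ gives a completion, and $\infty$ otherwise. By Gibbs' inequality, the minimum over $r$ equals $H+Q^\pi u-P\Lambda_u$.

The kernels form a weakly compact convex subset of $L^2(P;\mathbb R^K)$. In $r$, the function $\mathcal L$ is convex and norm-continuous, hence weakly lower semicontinuous. In $u$, it is affine and continuous. Sion's theorem gives the formula.

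*Population case.* Let $P^\sharp$ be the sum over $a$ of the laws of $(X,a,Y(a))$. Then $Pe^{\Lambda_u}=P^\sharp e^u$ and $dP^\pi=\pi\,dP^\sharp$. The Donsker–Varadhan formula gives

$$\sup_u\{Q^\pi u-\log P^\sharp e^u\}=\mathrm{KL}(Q^\pi\Vert P^\sharp)=J_\pi(Q,P)-H.$$

*Consequences.* The objective is continuous in $u$, so the supremum may be restricted to $(u_j)$. Clearly $v_{(\pi,S)}\le G_\pi(Q,\mathcal P)$. If $g<G_\pi(Q,\mathcal P)$, the open sets

$$\{P:Q^\pi(u_j-\log\pi)-B_j(P)>g\},\qquad j\ge1,$$

cover the compact set $\mathcal P$. A finite subcover gives $S$ with $v_{(\pi,S)}>g$.

Finally, $v_{(\pi,S)}$ is continuous in $\pi$ for convergence in $L^1(Q_X)$, and our countable family is dense in that norm among all propensity scores. Hence $\sup_cv_c=G^\star$. ∎

### A.2 Proof of Theorem 3.2

Keeping one term of the sum in (1) gives, for every finite nonempty $S$,

$$
\log W_n\ge\min_{j\in S}\log w_j+\min_{P\in\mathcal P}\max_{j\in S}\sum_{i\le n}\big[u_j(O_i)-\log\pi_i(A_i)-B_j(P)\big].\tag{4}
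$$

Almost surely, the strong law holds for every one of the integrable functions $u_j-\log\pi$. On this event, $\liminf_n n^{-1}\log W_n\ge v_{(\pi,S)}$ for all $S$ and $\mathcal P$. Apply Lemma 5.1. ∎

### A.3 Proof of Lemma 5.2

Propensity scores form a weak-$*$ compact subset of $L^\infty(Q_X;\mathbb R^K)$. The sets

$$\Big\{\pi':\mathbb E_Q\sum_a\pi'(a\mid X)\Phi^\pi(X,a)\in\mathcal V^\pi\Big\}$$

are an open cover of it. Take a finite subcover, indexed by $\pi^1,\dots,\pi^M$, and stack the corresponding functions into one function $\Phi$.

Let $\Gamma$ be the set of vectors $\mathbb E_Q\sum_a\pi'(a\mid X)\Phi(X,a)$ as $\pi'$ varies. It is compact and convex, with support function $\theta\mapsto\mathbb E_Q\max_a\langle\theta,\Phi(X,a)\rangle$. For a stacked vector $v=(v^s)_s$, consider

$$\min\{1,\ \max_s\mathrm{dist}(v^s,(\mathcal V^{\pi^s})^c)\}.$$

This function is 1-Lipschitz and positive on $\Gamma$. It is therefore at least $2\zeta$ on $\Gamma$, for some $\zeta>0$.

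For any $a_1,\dots,a_n$, the distance from $n^{-1}\sum_i\Phi(X_i,a_i)$ to $\Gamma$ is at most

$$\sup_{|\theta|\le1}\Big\{\frac1n\sum_{i\le n}\max_a\langle\theta,\Phi(X_i,a)\rangle-\mathbb E_Q\max_a\langle\theta,\Phi(X,a)\rangle\Big\}.$$

The summands are Lipschitz in $\theta$ with an integrable constant. The strong law on finite nets shows that this bound tends to zero almost surely. Let $N$ be the time from which it stays below $\zeta$. ∎

### A.4 Proof of Lemma 5.3

**Step 1: an imputation for each propensity score.** Fix $\pi$. Choose a completion $R$ of $Q^\pi$ with $I_R(A;Z\mid X)<g$ whose unit law $P$ lies in $\mathcal P^\circ$. Let $Z_0$ and $\gamma=(\gamma_l)_l$ be as in Definition 2.2.

Let $\kappa(dz\mid o)$ be the conditional law under $R$ of the unit given the observation $o=(x,a,y)$. For $Q^\pi$-almost every $o$, it is carried by the units in $Z_0$ that agree with $o$. For the remaining $o$, redefine it as the point mass at $(x,y,\dots,y)\in D$. The support property then holds for every $o$.

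For $\eta\in(0,1)$, define

$$R_a(dz\mid x)=\int\kappa(dz\mid x,a,y)\,Q(Y(a)\in dy\mid x),$$

$$T(dz\mid x)=\sum_a\big[(1-\eta)\pi(a\mid x)+\eta/K\big]R_a(dz\mid x).$$

Give $T$ the covariate marginal $Q_X$. Let $\rho_a\le K/\eta$ be a jointly measurable density of $R_a(\cdot\mid x)$ with respect to $T(\cdot\mid x)$.

We have $P(\cdot\mid x)=\sum_a\pi(a\mid x)R_a(\cdot\mid x)$, so $T\ge(1-\eta)P$. Hence, for small $\eta$,

$$\mathbb E_Q\sum_a\pi(a\mid X)\int\log\rho_a\,dR_a(\cdot\mid X)\le I_R(A;Z\mid X)-\log(1-\eta)<g.$$

Set

$$\Phi^\pi(x,a)=\int(\log\rho_a,\gamma)\,dR_a(\cdot\mid x),\qquad
\mathcal V^\pi=\{v:v_0<g,\ \max_{l\ge1}|v_l-P\gamma_l|<1\}.$$

These satisfy the hypothesis of Lemma 5.2. Index the objects in the resulting finite family by $s\le M$.

**Step 2: some imputation succeeds.** Run the given design under $\mathbb P_Q$. For every $i$ and $s$, draw $Z_i^s\sim\kappa^s(\cdot\mid O_i)$ with independent randomness. Put

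$$\xi_i^s=\big(\log\rho^s_{A_i}(Z_i^s),\ \gamma^s(Z_i^s)\big),\qquad
E_{n,s}=\Big\{n^{-1}\sum_{i\le n}\xi_i^s\in\mathcal V^s\Big\}.$$

Condition on all covariates, on all of the statistician's randomness, and on the observations and imputations before time $i$. Then $A_i$ is determined, and $Z_i^s$ has law $R^s_{A_i}(\cdot\mid X_i)$. Thus $\xi_i^s-\Phi^s(X_i,A_i)$ is a martingale difference.

Its second moment is at most a constant $C$ that does not depend on the design, because $\rho\log^2\rho$ is bounded on $[0,K/\eta]$. By Doob's inequality on dyadic blocks, the probability that the martingale has norm at least $\zeta n$ for some $n\ge m$ is at most $4C/(\zeta^2m)$. Lemma 5.2 now gives (a), with

$$\delta_m=\mathbb P_Q(N>m)+4MC/(\zeta^2m).$$

**Step 3: change of measure.** Fix $s$. Consider the joint law of the covariate sequence, the statistician's randomness, and $Z_1^s,\dots,Z_n^s$. These variables determine the first $n$ observations, because each imputed unit agrees with what was observed.

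By Step 2, this law has density $\prod_{i\le n}\rho^s_{A_i}(Z_i)$ with respect to the corresponding law under $\mathbb P_{T^s}$. On $E_{n,s}$ the density is below $e^{ng}$. On the same event, the empirical law of the imputed units lies in $\mathcal P$, by Definition 2.2. This proves (b).

For the stationary design $\pi$, use only the imputation built for $\pi$. The $\xi_i$ are then i.i.d. with mean in $\mathcal V^\pi$, and (a) follows from the strong law. ∎

### A.5 Proof of Theorem 3.3

(i) Take $g'>g$, with $g$ as in Lemma 5.3. By part (b) of that lemma and sample validity, applied conditionally on the units,

$$\mathbb P_Q(\{W'_n\ge e^{ng'}\}\cap E_{n,s})\le e^{-n(g'-g)}.$$

By Borel–Cantelli, only finitely many of these events occur. By part (a), $W'_n<e^{ng'}$ for all large $n$.

(ii) Take $g'>g>J^\star$, and choose $\eta>0$ with $J^\star<(1-\eta)g$. For each $\pi$, pick $P\in\mathcal P$ with $J_{(1-\eta)\pi+\eta/K}(Q,P)<(1-\eta)g$.

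The rate $J_\pi$ is nonnegative and affine in $\pi$. Hence $J_\pi(Q,P)<g$, and the law of $(X,Y(a))$ under $Q$ has finite divergence from its law under $P$, for every $a$. Let $\ell_a$ be the corresponding log-likelihood ratio, which is integrable. Apply Lemma 5.2 with $\Phi^\pi(x,a)=\mathbb E_Q[\ell_a\mid X=x]$ and $\mathcal V^\pi=(-\infty,g)$.

We claim that, for each $s$,

$$n^{-1}\sum_{i\le n}\big[\ell^s_{A_i}(X_i,Y_i(A_i))-\Phi^s(X_i,A_i)\big]\to0\quad\text{almost surely}.$$

Write each $\ell_a^s-\Phi^s(\cdot,a)$ as a bounded function with conditional mean zero given $X$, plus a remainder of arbitrarily small $L^1$ norm. The martingale strong law handles the bounded part. The ordinary strong law, applied to the sum over $a$ of the absolute remainders, handles the rest. This proves the claim.

Therefore, for all large $n$, the log-likelihood ratio against some $P^s$ is below $ng$. By a change of measure and population validity, the probability that this holds for a given $s$ while $W'_n\ge e^{ng'}$ is at most $e^{-n(g'-g)}$. Conclude by Borel–Cantelli. ∎

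### A.6 Proof of Theorem 3.4

Put $p_m=2m^{1/2}\exp(-m^{1/4}/2)$. There are at most $m^{1/2}$ pairs $(c,j)$ with $c=(\pi,S)\in\mathcal C_m$ and $j\in S$. We use three facts. The first two follow from Hoeffding's inequality and a union bound.

- **(F1)** With probability at least $1-p_m$, we have $|\hat v_c-v_c|\le m^{-1/8}$ for all $c\in\mathcal C_m$.
- **(F2)** Suppose a previously selected $c\in\mathcal C_m$ is used for a fixed number $n'\ge m$ of rounds. With conditional probability at least $1-p_m$, the averages of $u_j-\log\pi$ over these rounds are within $m^{-1/8}$ of their means for all $j\in S$.
- **(F3)** For $c\in\mathcal C_m$ and $j\in S$, we have $\log w_j\ge-m^{1/4}$. Under any design, each summand in (4) is at least $-2m^{1/4}$.

By Lemma 5.1, $\bar v_m:=\max_{c\in\mathcal C_m}v_c$ increases to $G^\star$.

*Option (a).* Let $\vartheta^\star$ be the largest grid value strictly below $I^\star$, and let $c^\star$ be the first candidate with $v_c>\vartheta^\star$. Then $\vartheta^\star\ge\min\{(1-\varepsilon)I^\star,1/\varepsilon\}$.

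By (F1) and Borel–Cantelli, for all large $m$ and all $c\in\mathcal C_m$,

$$v_c-2m^{-1/8}\le\hat v_c-m^{-1/8}\le v_c .$$

So eventually no level above $\vartheta^\star$ qualifies, no candidate before $c^\star$ qualifies at $\vartheta^\star$, and $c^\star$ does. Thus $c^\star$ is used in all but $o(n)$ of the first $n$ rounds.

Apply (4) with the set $S$ of $c^\star$. The exceptional summands are bounded below by a constant. The others obey the strong law for bounded martingale differences. Hence $\liminf_n n^{-1}\log W_n\ge v_{c^\star}>\vartheta^\star$.

*Option (b).* For $P\in\mathcal P$, the process $\widetilde W$ is at most the product of the blockwise statistics $W(P)$. That product is a $\mathbb P_P$-supermartingale started at one, which proves validity.

Every block factor is positive. By (4), (F1)–(F3) and Borel–Cantelli, for all large $m$ the logarithm of the $m$th factor is at least

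$$2m(\bar v_m-3m^{-1/8})-m^{1/4}.$$

An incomplete $m$th block contributes at least $-(4m+1)m^{1/4}$, which is $o(m^2)$ in absolute value. Summing gives $\liminf_n n^{-1}\log\widetilde W_n\ge J^\star$. Theorem 3.3(ii) gives the matching upper bound. ∎

### A.7 Proof of Proposition 4.1

Write $\tau=\tau'_\alpha$.

(i) This is the argument of [11, 12]. Assume $\mathbb E_Q\tau<\infty$. View $\pi_n$ as a function of $x$ that is determined before round $n$, and put

$$\bar\pi(a\mid x)=\frac{\mathbb E_Q\sum_{n\le\tau}\pi_n(a\mid x)}{\mathbb E_Q\tau}.$$

Fix $P\in\mathcal P$. By the chain rule and the affinity of $J_\pi$ in $\pi$, the divergence between the two laws of the data stopped at $\tau\wedge n$ is at most $\mathbb E_Q\tau\cdot J_{\bar\pi}(Q,P)$.

By data processing, this divergence is at least $q_nL-h(q_n,1-q_n)$, where $q_n=\mathbb P_Q(\tau\le n)\to1$. Let $n\to\infty$ and take the infimum over $P$.

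(ii) Take $g'>g>I^\star(Q,\mathcal P^\circ)$. Apply Lemma 5.3(b) to $F=\{\tau=n\}$, and sum over $s$ and over $m\le n\le L/g'$. Together with part (a) and sample validity, this gives

$$\mathbb P_Q(m\le\tau\le L/g')\le\delta_m+M\alpha^{1-g/g'}.$$

For early stopping, repeat Step 3 of Appendix A.4 with the imputation $(x,a,y)\mapsto(x,y,\dots,y)$ and with $T=K^{-1}\sum_aR_a$. The densities $\rho_a$ are at most $K$, and the imputed units always satisfy the sharp null. Hence $\mathbb P_Q(\tau\le m)\le K^m\alpha$.

Neither bound depends on the design. Letting $\alpha\to0$ and then $m\to\infty$ shows that $\mathbb P_Q(\tau\le L/g')\to0$. Thus $\liminf\mathbb E_Q\tau/L\ge1/g'$. ∎

### A.8 Proof of Theorem 4.2

Validity follows from Proposition 3.1. If $G^\star=0$ there is nothing more to prove, so fix $0<g<G^\star$.

Consider a stage with $t=t_k$, and fix $n\in[t^{3/2},t^3]$. For large $t$ we have $n-2t\ge t$. Apply (4) with the selected candidate. Use (F3) on the first $2t$ rounds, and (F1) and (F2) on the rest. With probability at least $1-2p_t$,

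$$\log W_n\ge(n-2t)(\bar v_t-3t^{-1/8})-5t^{5/4}\ge ng.$$

The last inequality holds once $t$ exceeds a threshold depending only on $Q$, $\mathcal P$ and $g$.

For small $\alpha$, the time $n_1=\lceil L/g\rceil$ lies in $[t_1^{3/2},t_1^3]$. For $k\ge2$, put $n_k=t_k^3\ge L/g$. Then $\mathbb P_Q(\tau_\alpha>n_k)\le2p_{t_k}$ for all $k$. Since $n_{k+1}=t_k^9$,

$$\mathbb E_Q\tau_\alpha\le n_1+\sum_{k\ge1}2t_k^9\,p_{t_k}\le L/g+1+o(1).$$

Divide by $L$, let $\alpha\to0$, and then let $g\uparrow G^\star$. ∎

### A.9 Proof of Theorem 6.1

Write $\varphi_a(z)=\varphi(y(a)-y(0))$.

**The core has the same rate.** Let $R$ be a completion of $Q^\pi$ whose unit law lies in $\mathcal P_\varphi$. From $(Z,A)\sim R$, form $Z'$ by setting every unobserved treatment outcome to $0$ and an unobserved control outcome to $1$. Then $(Z',A)$ has a law $R'$ that also completes $Q^\pi$, and

$$\varphi_a(Z')\le\min\{\varphi_a(Z),0\}\qquad(a\ge1).$$

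Call $a$ *tight* if $\mathbb E\varphi_a(Z')=0$. For tight $a$, the display and $\mathbb E\varphi_a(Z)\le0$ force $\varphi_a(Z')=\varphi_a(Z)=0$ almost surely.

Under $R_\eta=(1-\eta)R+\eta R'$, the unit therefore lies in

$$Z_0=\{z:\varphi_a(z)\le0\text{ for all tight }a\}\supseteq D,$$

and every other constraint holds strictly. So the unit law of $R_\eta$ is in the core: take the $\gamma_l$ to be large multiples of the $\varphi_a$.

Conditional entropy is concave in the joint law, and the entropy of $A$ given $X$ is the same for all completions. Hence

$$I_{R_\eta}(A;Z\mid X)\le(1-\eta)I_R(A;Z\mid X)+\eta\log K.$$

Let $\eta\to0$. The statement about rejection times now follows from Proposition 4.1 and Theorem 4.2.

**Feasible functions attain the rate.** The objective in Lemma 5.1 is continuous, concave in $u$, and convex in $P$. By Sion's theorem,

$$G_\pi(Q,\mathcal P_\varphi)=\sup_u\Big\{Q^\pi(u-\log\pi)-\max_{P\in\mathcal P_\varphi}B_u(P)\Big\}.$$

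Each $\varphi_a$ is bounded and lower semicontinuous. For continuous $F$, Sion's theorem on $\mathcal M$ therefore gives

$$\max_{P\in\mathcal P_\varphi}PF=\inf_{\lambda\ge0}c_\lambda,\qquad c_\lambda=\max_z\{F(z)-\varphi_\lambda(z)\}.$$

In the sample case take $F=\Lambda_u$. Then $f=e^{u-c_\lambda}$ is feasible. In the population case take $F=e^{\Lambda_u}$. Then $c_\lambda>0$, and $f=e^u/c_\lambda$ is feasible with multiplier $\lambda/c_\lambda$. In both cases it follows that $G_\pi\le\sup_fQ^\pi\log(f/\pi)$.

**No feasible function exceeds the rate.** In the sample case, $a\mapsto f(x,a,y(a))e^{-\varphi_\lambda(z)}$ is a subprobability. For a completion $R$ with unit law $P\in\mathcal P_\varphi$, Gibbs' inequality gives

$$\mathbb E_R\log R(A\mid Z)\ge Q^\pi\log f-P\varphi_\lambda\ge Q^\pi\log f.$$

Subtracting $Q^\pi\log\pi$ gives $I_R(A;Z\mid X)\ge Q^\pi\log(f/\pi)$.

In the population case, $P^\pi(f/\pi)\le1$ for $P\in\mathcal P_\varphi$. Jensen's inequality then gives $Q^\pi\log(f/\pi)\le\mathrm{KL}(Q^\pi\Vert P^\pi)$.

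Finally,

$$Q^\pi\log(f/\pi)=\mathbb E_Q\sum_a\pi(a\mid X)\log\frac{\mathrm{GM}_a(X)}{\pi(a\mid X)}.$$

This is maximized by $\pi\propto\mathrm{GM}$, with value $\mathbb E_Q\log\sum_a\mathrm{GM}_a(X)$. ∎

### A.10 Proof of Proposition 6.2

Let $Q_a$ be the law of $Y(a)$ and $\mu_a$ its mean. Implied constants depend only on $p$ and a lower bound for $V$.

*Lower bound.* Let $\beta_0,\beta_1$ be Kantorovich potentials as in Appendix B. For small $\lambda>0$, define the positive functions

$$f(1,y)=p+\lambda(y-\mu_1+p\psi)+\tfrac12\lambda^2\beta_1(y)-\lambda^3,$$

$$f(0,y)=1-p-\lambda\big(y-\mu_0-(1-p)\psi\big)+\tfrac12\lambda^2\beta_0(y).$$

With $t=y_1-y_0\in[-1,1]$,

$$f(1,y_1)+f(0,y_0)\le1+\lambda t+\tfrac12\lambda^2t^2-\lambda^3\le e^{\lambda t}.$$

So $f$ is feasible. Expanding the logarithm gives

$$Q^\pi\log(f/\pi)=\lambda\psi-\tfrac12\lambda^2(V+\psi^2)+O(\lambda^3).$$

Take $\lambda=\psi/V$ and apply Theorem 6.1.

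*Upper bound.* For small $s>0$, put

$$\chi_1=s(1-p)(y_1-\mu_1),\qquad \chi_0=-sp(y_0-\mu_0).$$

Let $C$ be the quantile coupling of the probability measures $(1-\chi_a)Q_a$, and set $dR_a=dC/(1-\chi_a)$. The $a$th marginal of $R_a$ is $Q_a$. Drawing $A\sim\mathrm{Bernoulli}(p)$ and then $Z\sim R_A$ therefore gives a completion $R$.

Let $U=(1-p)(y_1-\mu_1)+p(y_0-\mu_0)$. The densities of $R_1$ and $R_0$ with respect to $C$ are $1+O(s)$, and they differ by $sU+O(s^2)$.

Under the quantile coupling of $Q_1$ and $Q_0$, a direct expansion gives $\mathbb EU^2=p(1-p)(V+\psi^2)$. Tilting changes each quantile function by $O(s)$ in $L^1$. Hence

$$CU^2=p(1-p)(V+\psi^2)+O(s).$$

The average effect under $R$ is

$$\psi-(R_1U-R_0U)=\psi-s\,CU^2+O(s^2).$$

It is nonpositive for a choice $s=\psi/(p(1-p)V)+O(\psi^2)$. For this $s$, a second-order expansion of the divergence gives

$$I_R(A;Z)=\tfrac12p(1-p)s^2\,CU^2+O(s^3)=\frac{\psi^2}{2V}+O(\psi^3).\qquad∎$$

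## B Auxiliary Facts

**Ville's inequality.** A nonnegative supermartingale started at one ever reaches $1/\alpha$ with probability at most $\alpha$.

**Sion's theorem [18].** Let $\mathcal L(r,u)$ be real-valued on a product of convex subsets of topological vector spaces, the first of which is compact. If $\mathcal L$ is convex and lower semicontinuous in $r$, and concave and upper semicontinuous in $u$, then $\min_r\sup_u\mathcal L=\sup_u\min_r\mathcal L$.

**The Donsker–Varadhan formula [19].** Let $\nu$ be a probability measure and $\mu$ a nonzero finite measure on a compact metric space. Then

$$\mathrm{KL}(\nu\Vert\mu)=\sup_{u\text{ continuous}}\{\nu u-\log\mu e^u\}.$$

Here $\mathrm{KL}(\nu\Vert\mu)=\nu\log(d\nu/d\mu)$ if $\nu\ll\mu$, and it is $\infty$ otherwise.

**Kantorovich duality [20].** For laws $Q_0,Q_1$ on $[0,1]$, the quantile coupling minimizes $\mathbb E(Y_1-Y_0)^2$. The minimum $d^2$ equals $Q_1\beta_1+Q_0\beta_0$ for some continuous functions with $|\beta_a|\le1$ and $\beta_1(y_1)+\beta_0(y_0)\le(y_1-y_0)^2$ for all $y_0,y_1$.
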